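# The Exponent 3/8 in the Transient Error of Non-Coercive Gradient Adaptive Observers for Parabolic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive observer built on a coercive Lyapunov function has peak error $O(\gamma^{-1/2})$, where $\gamma$ is the adaptation gain. For a parabolic system, the Lyapunov equation with a bounded weight has no coercive solution. We find the exponent which then replaces $1/2$ for a fixed plant and a fixed initial state in the domain of the generator. We assume that the semigroup is analytic, the nonlinearity is $C^1$ and Lipschitz on bounded sets, the plant state is bounded uniformly in $\gamma$, and the parameter projection has enough margin to stay inactive. The peak error is then $O(\gamma^{-3/8}\log\gamma)$, and $O(\gamma^{-3/8})$ for reaction-diffusion systems with the identity weight. The exponent is sharp. We construct one plant, with a smooth nonlinearity and one initial state, whose state and output observation errors reach $\gamma^{-3/8-o(1)}$ for every bounded weight and all large gains. Without analyticity, the upper bound fails.

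## 1 Introduction

Fast adaptation is the usual way to make the transient of an adaptive observer small. In finite dimensions, a quadratic Lyapunov function bounds the observation error by a multiple of $\gamma^{-1/2}$, and this estimate underlies $\mathcal L_1$ adaptive control [6]. The argument carries over to partial differential equations when the Lyapunov operator is coercive [11, 12].

In infinite dimensions, the solution of the Lyapunov equation need not be coercive [14]. Some exponentially stable analytic semigroups have no coercive quadratic Lyapunov function at all [9]. Non-coercive functions can still certify stability [7, 10], and adaptive designs are available under additional structure [2, 16].

Paranjape, Natarajan and Ghosh [13] asked which guarantees survive when a dyadic adaptive controller uses the non-coercive solution as it is. They showed that the observation error is bounded and that its output is square integrable. Under a Kalman-Yakubovich-Popov (KYP) condition, they recovered the rate $\gamma^{-1/2}$ for the output. They obtained no decay in $\gamma$ for the peak state error. Our objective is to find how far these guarantees can be improved for parabolic systems.

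### 1.1 Contribution

We keep the controller of [13], fix the plant and the initial state, and let $\gamma$ grow. The Lyapunov weight is bounded. Assumptions 1–3 below ask for regular data, a bounded plant state and a projection margin. Under these conditions, we prove the following.

1. For analytic semigroups, the peak observation error is $O(\gamma^{-3/8}\log\gamma)$. The logarithm can be dropped for bounded perturbations of self-adjoint generators with the identity weight (Theorem 2).
2. The exponent $3/8$ cannot be increased, even for the scalar output and a $C^\infty$ nonlinearity. One plant and one initial state serve for every bounded weight and all large gains (Theorem 3).
3. The loss relative to $1/2$ is tied to near-zeros of the regressor. For analytic semigroups with compact resolvent, a regressor bounded away from zero gives $O(\gamma^{-1/2}\log\gamma)$ (Proposition 1 and Remark 3).
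4. Without analyticity, the upper bound fails even for a constant regressor (Proposition 2).

The main tool is a smoothing estimate for the error dynamics with a frozen regressor, whose constant grows at most logarithmically with the gain (Theorem 1). It rests on the fact that $n$ adapted parameters can create only $O(n)$ well separated, lightly damped resonances.

We borrow several general devices: freezing of coefficients [3], Laplace inversion of powers of the resolvent as in [4], and the fact that a matrix close to the identity has large rank [1]. The lower bound is modeled on a Landau-Zener crossing [17]. We do not consider observers with additional error feedback, such as those in [5].

Sec. 2 collects the notation and Sec. 3 describes the closed loop. The smoothing estimate is proved in Sec. 4, the upper bounds in Sec. 5, and the lower bounds in Sec. 6.

## 2 Preliminaries

### 2.1 Spaces, operators and norms

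Let $\mathbb Z=\mathcal L_2([0,L],\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and $\|w\|_{\mathbb W}=\sup_{t\ge0}\|w(t)\|$. Throughout, $\gamma\ge2$, and $C,c$ denote positive constants independent of $\gamma$ and $t$.

Let $A$ generate an exponentially stable semigroup $T(t)$ on $\mathbb Z$. If $T$ is analytic, there are $M\ge1$ and $\beta>0$ such that, for $t>0$ and $\operatorname{Re}s>0$,

$$
\|T(t)\|\le Me^{-\beta t},\qquad \|AT(t)\|\le \frac{M}{t}e^{-\beta t},\qquad \|(s-A)^{-1}\|\le\frac M{|s|}; \tag{1}
$$

see [15, Secs. 2.5 and 2.6].

### 2.2 Lyapunov operators

**Definition 1.** A *weight* is a bounded, self-adjoint, coercive operator $Q$ on $\mathbb Z$. Its *Lyapunov operator* is $P=\int_0^\infty T(t)^*QT(t)\,dt$. We set $\langle z,z'\rangle_P=\langle Pz,z'\rangle$ and $\|z\|_P^2=\langle z,z\rangle_P$, so that

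$$
\langle Az,z'\rangle_P+\langle z,Az'\rangle_P=-\langle Qz,z'\rangle,\qquad z,z'\in\mathcal D(A). \tag{2}
$$

We say that *$PA$ is bounded* if $|\langle Az,z'\rangle_P|\le C\|z\|\|z'\|$ on $\mathcal D(A)$.

The design in [13] takes $Q=I$ whenever $A+A^*$ is not negative.

**Remark 1.** If $T$ is analytic and $A$ is unbounded, then $P$ is not coercive. Otherwise, (2) and Gronwall's inequality would make $T(1)$ bounded below, and (1) would give $\|Az\|\le C\|AT(1)z\|\le C\|z\|$.

**Remark 2.** Let $Q=I$, and let $A$ be a self-adjoint generator plus a bounded operator $B_0$, as for a reaction-diffusion system with bounded feedback. Then $T$ is analytic, and $PA$ is bounded because

$$
2\langle Az,z'\rangle_P=-\langle z,z'\rangle+\int_0^\infty\langle (B_0-B_0^*)T(t)z,T(t)z'\rangle\,dt .
$$

## 3 Problem Formulation

### 3.1 Plant and controller

Consider the system

$$
\dot w=\mathcal Aw+\mathcal Bu+\alpha f(w),\qquad y=\mathcal Cw,\qquad w(0)=w_0. \tag{3}
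$$

Here $u$ and $y$ are scalar, $\mathcal B$ and $\mathcal C$ are bounded, $f:\mathbb Z\to\mathcal L_2([0,L],\mathbb R)$ is known, and $\alpha\in\mathbb R^n$ is an unknown constant. A bounded gain $\mathcal K$ is chosen so that $A=\mathcal A-\mathcal B\mathcal K$ generates an exponentially stable semigroup.

Given a reference signal $r$ and a filter $(H_A,H_B,H_C)$ with $H_A$ Hurwitz, the controller of [13] is

$$
\begin{aligned}
u&=-\mathcal Kw-H_Cp, & \dot p&=H_Ap+H_B(r-\mathcal C\hat w_p),\\
\dot{\hat w}_p&=A\hat w_p+\hat\alpha f(w), & \dot{\hat w}_h&=A\hat w_h-\mathcal BH_Cp,
\end{aligned} \tag{4}
$$

with $\hat w_p(0)=0$ and $\hat w_h(0)=w_0$. The errors are $\tilde w=\hat w_p+\hat w_h-w$, $\tilde y=\mathcal C\tilde w$ and $\tilde\alpha=\hat\alpha-\alpha$. The *regressor* is the operator $\Phi(t):\mathbb R^n\to\mathbb Z$ given by $\Phi(t)b=b\,f(w(t))$. The adaptive law is

$$
\dot{\hat\alpha}_i=\gamma\,{\rm Proj}\big(\hat\alpha_i,-(\Phi^*P\tilde w)_i\big),\qquad 1\le i\le n. \tag{5}
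$$

We use two properties of the projection with radius $\nu_\alpha$ [8]. First, ${\rm Proj}(\theta,v)=v$ if $|\theta|\le\nu_\alpha$. Second, $(\theta-\theta^*)({\rm Proj}(\theta,v)-v)\le0$ if $|\theta^*|\le\nu_\alpha$. All data other than $\gamma$ are held fixed.

**Assumption 1.** The function $f$ is $C^1$ and Lipschitz on bounded sets, $w_0\in\mathcal D(\mathcal A)$, and $r$ is bounded and continuous.

**Assumption 2.** The closed-loop solution exists for all time, and $\|w\|_{\mathbb W}\le\rho_w$ with $\rho_w$ independent of $\gamma$.

**Assumption 3 (Projection margin).** $\max_i|\alpha_i|+|\tilde\alpha(0)|\le\nu_\alpha$.

Assumption 2 is the conclusion of the small-gain theorem [13, Theorem 4], and it holds automatically if $f$ is bounded. Assumption 3 is not made in [13]. For $\hat\alpha(0)=0$, it holds when $\nu_\alpha\ge2|\alpha|$. It is vacuous for the gradient law without projection.

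### 3.2 Error dynamics

**Lemma 1.** Under Assumptions 1–3, the projection is never active, and

$$
\dot{\tilde w}=A\tilde w+\Phi\tilde\alpha,\qquad \dot{\tilde\alpha}=-\gamma\Phi^*P\tilde w,\qquad \tilde w(0)=0. \tag{6}
$$

For any continuous $\Phi$, the solution of (6) satisfies

$$
|\tilde\alpha(t)|^2+\gamma\|\tilde w(t)\|_P^2+\gamma\int_0^t\langle Q\tilde w,\tilde w\rangle\,ds=|\tilde\alpha(0)|^2. \tag{7}
$$

*Proof:* The first equation in (6) follows from (3) and (4). For a mild solution of $\dot z=Az+g$ with $g$ continuous, (2) and approximation by classical solutions give

$$
\tfrac d{dt}\|z\|_P^2=2\langle z,g\rangle_P-\langle Qz,z\rangle .
$$

This proves (7) for (6). For the law (5), the second property of the projection gives (7) with "$\le$". Hence $|\tilde\alpha(t)|\le|\tilde\alpha(0)|$, and Assumption 3 yields $|\hat\alpha_i(t)|\le\nu_\alpha$. $\blacksquare$

**Lemma 2.** Let $T$ be analytic and let Assumptions 1–3 hold. Then $\dot w$ and $Aw$ are bounded on $[0,\infty)$, uniformly in $\gamma$. In particular, $\Phi$ is bounded and Lipschitz, uniformly in $\gamma$.

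*Proof:* The signal $\hat\alpha f(w)$ is bounded, and therefore so are $\hat w_p$, $p$ and $\dot p$. Thus $\dot w=Aw+g$, where $g=\alpha f(w)-\mathcal BH_Cp$ is bounded. By (1),

$$
\|T(s+h)-T(s)\|\le 2Me^{-\beta s}\sqrt{h/s}.
$$

Since $w_0\in\mathcal D(A)$, the variation of constants formula shows that $w$ is uniformly Hölder continuous with exponent $1/2$. So is $g$. For such a forcing term [15, Sec. 4.3],

$$
\dot w(t)=T(t)\big(Aw_0+g(t)\big)+\int_0^tAT(t-s)\big(g(s)-g(t)\big)\,ds .
$$

This is bounded by (1), and so is $Aw=\dot w-g$. None of these bounds involves $\gamma$. $\blacksquare$

## 4 Error Dynamics with a Frozen Regressor

In this section and the next, $T$ is analytic. Replacing the inner product of $\mathbb Z$ by the equivalent one $\langle Q\cdot,\cdot\rangle$ changes neither the form $\langle\cdot,\cdot\rangle_P$ nor the system (6). We may therefore take $Q=I$ in the proofs, so that $\|z\|_P^2=\int_0^\infty\|T(t)z\|^2dt$.

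### 4.1 The energy norm

Fix a linear map $F:\mathbb R^n\to\mathbb Z$, which will later be $\sqrt\gamma\,\Phi(t_0)$. We complexify all spaces and take inner products to be linear in the first argument. For $x=(z,b)\in\mathbb Z\times\mathbb C^n$, put $\Pi x=z$ and

$$
[x,x']=\langle z,z'\rangle_P+\langle b,b'\rangle,\qquad \|x\|_E^2=[x,x].
$$

We also write $\|\cdot\|_E$ for the induced operator norm. On $\mathcal D(A)\times\mathbb C^n$, define

$$
G=G_0+J,\qquad G_0x=(Az,0),\qquad Jx=(Fb,-F^*Pz).
$$

The operator $J$ is skew-symmetric for $[\cdot,\cdot]$, has rank at most $2n$, and satisfies $\|J\|_E\le N:=\|P^{1/2}F\|$. By (2),

$$
[Gx,x']+[x,Gx']=-\langle z,z'\rangle. \tag{8}
$$

As a bounded perturbation of $G_0$, the operator $G$ generates a semigroup $S(t)$ in the usual norm of $\mathbb Z\times\mathbb C^n$. By (8), $\|S(t)\|_E\le1$. Along each orbit $b$ is therefore bounded, and then so is $\|z\|$. Consequently $R(s)=(s-G)^{-1}$ exists for $\operatorname{Re}s>0$, and $\|R(s)\|_E\le1/\operatorname{Re}s$.

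The resolvent of $A$ commutes with $T$, so (1) gives $\|(s-G_0)^{-1}\|_E\le M/|s|$. Absorbing $J$, we obtain

$$
\|R(s)\|_E\le 2M/|s|\qquad\text{for }\operatorname{Re}s>0,\quad |s|\ge\Omega:=2M(N+1). \tag{9}
$$

Set $\Lambda=1$ if $PA$ is bounded, and $\Lambda=\log(2+\|F\|)$ otherwise. The constants in the rest of this section depend only on $A$ and $Q$.

### 4.2 Counting the resonances

**Lemma 3.** For $\sigma\ge1$ and $\epsilon>0$, the set

$$
U=\{\omega\in\mathbb R:\ \|R(\sigma+i\omega)\|_E>1/\epsilon\}
$$

has Lebesgue measure at most $Cn\Lambda\epsilon$.

*Proof:* If $\epsilon\le\sigma$, then $U$ is empty. If $\epsilon\ge N+1$, then $U\subset[-2M\epsilon,2M\epsilon]$ by (9). We may thus assume that $1\le\sigma<\epsilon<N+1$, in which case $U\subset[-\Omega,\Omega]$. The set $U$ is symmetric, since $G$ is real.

Let $D>0$ be a number to be chosen. Suppose that $\omega_1<\dots<\omega_m$ lie in $U$, that $\omega_1\ge D\epsilon$, and that consecutive gaps are at least $D\epsilon$. We will show that $m\le4n$.

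By the definition of $U$, there are $x_j=(z_j,b_j)\in\mathcal D(G)$ with

$$
\|x_j\|_E=1,\qquad Gx_j=i\omega_jx_j+v_j,\qquad \|v_j\|_E\le2\epsilon .
$$

Applying (8) first to $(x_j,x_j)$ and then to $(x_j,x_k)$ gives

$$
\|z_j\|^2\le4\epsilon,\qquad |\omega_j-\omega_k|\,\big|[x_j,x_k]\big|\le8\epsilon. \tag{10}
$$

Next, we claim that

$$
|\langle Az_j,z_k\rangle_P|\le C\Lambda\epsilon. \tag{11}
$$

If $PA$ is bounded, this follows from (10). Otherwise, note that

$$
\|Az_j\|_P=\|G_0x_j\|_E\le\omega_j+2\epsilon+N\le3\Omega .
$$

Split the integral $\langle Az_j,z_k\rangle_P=\int_0^\infty\langle T(t)Az_j,T(t)z_k\rangle\,dt$ at $t=\Omega^{-2}$. By Cauchy-Schwarz and $\epsilon\ge1$, the first part has modulus at most $\|Az_j\|_P\,M\Omega^{-1}\|z_k\|\le6M\epsilon$. By (1) and (10), the second has modulus at most

$$
4M^2\epsilon\int_{\Omega^{-2}}^\infty e^{-2\beta t}\,\frac{dt}t\le C\Lambda\epsilon .
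$$

This proves (11).

Consider the $m\times m$ matrix

$$
\Gamma_{jk}=\frac{[Jx_j,x_k]}{i\sqrt{\omega_j\omega_k}} .
$$

It is Hermitian and has rank at most $2n$. We have $\omega_j\ge jD\epsilon$ and

$$
[Jx_j,x_k]=i\omega_j[x_j,x_k]+[v_j,x_k]-\langle Az_j,z_k\rangle_P .
$$

Hence (10) and (11) give

$$
|\Gamma_{jj}-1|\le\frac{C\Lambda}{Dj},\qquad |\Gamma_{jk}|\le\frac8{D(k-j)}+\frac{C\Lambda}{D\sqrt{jk}}\quad(j<k).
$$

Since $(\sum_{j\le m}1/j)^2\le2m$, the squared Frobenius norm of $\Gamma-I$ is at most $C\Lambda^2m/D^2$. Choose $D$ to be a constant multiple of $\Lambda$ which makes this at most $m/2$.

On the other hand, $-1$ is an eigenvalue of $\Gamma-I$ with multiplicity at least $m-2n$. Thus $m-2n\le m/2$, that is, $m\le4n$.

Take a maximal family of such frequencies. Every point of $U\cap[D\epsilon,\infty)$ lies within $D\epsilon$ of one of them, so the measure of $U$ is at most $2(8n+1)D\epsilon$. $\blacksquare$

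### 4.3 A smoothing estimate

The energy norm does not control $\|z\|$. The next result shows that it does control $\|z\|$ at any later time, however strong the coupling $F$ is.

**Theorem 1.** Let $T$ be analytic. For every $F$, every $x$ and $0<t\le1$,

$$
\|\Pi S(t)x\|\le Cn\Lambda\,t^{-1/2}\|x\|_E .
$$

*Proof:* Let $\sigma\ge1$ and $s=\sigma+i\omega$. By Lemma 3 and the bound $\|R(s)\|_E\le1/\sigma$,

$$
\int_{\mathbb R}\|R(s)\|_E^2\,d\omega\le\int_0^{1/\sigma}2v\,\frac{Cn\Lambda}{v}\,dv\le\frac{Cn\Lambda}\sigma .
$$

For $x'=R(s)x$, identity (8) gives

$$
\|\Pi x'\|^2=2\operatorname{Re}[x,x']-2\sigma\|x'\|_E^2\le\frac{\|x\|_E^2}{2\sigma}.
$$

Combining the two estimates,

$$
\int_{\mathbb R}\|\Pi R(s)^3x\|\,d\omega\le Cn\Lambda\,\sigma^{-3/2}\|x\|_E .
$$

The function $t^2e^{-\sigma t}\Pi S(t)x$, extended by zero to $t<0$, is continuous and integrable, with Fourier transform $2\Pi R(s)^3x$. Fourier inversion therefore yields

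$$
t^2e^{-\sigma t}\|\Pi S(t)x\|\le Cn\Lambda\,\sigma^{-3/2}\|x\|_E .
$$

It remains to take $\sigma=1/t$. $\blacksquare$

## 5 Observer Error Regulation

We first show that non-coercivity costs at most a logarithm when the regressor is non-degenerate. We then treat general regressors.

### 5.1 Case 1: the regressor stays away from zero

**Proposition 1.** Let $T$ be analytic. Suppose that $\Phi$ is Lipschitz and takes values in a compact set of injective maps $\mathbb R^n\to\mathbb Z$, with the Lipschitz constant and the set independent of $\gamma$. Then the solution of (6) satisfies $\|\tilde w\|_{\mathbb W}\le C\gamma^{-1/2}\log\gamma$.

*Proof:* Since $\mathcal D(A^*)$ is dense, each injective $\Phi_0$ admits a linear map $\Psi:\mathbb R^n\to\mathcal D(A^*)$ with $\Psi^*\Phi_0=I$. By compactness and the Lipschitz bound, there are finitely many such maps and a $\delta\in(0,1]$ such that, on each time interval of length $\delta$, one of them satisfies $\|\Psi^*\Phi(s)-I\|\le1/2$.

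On such an interval, put $\xi=\Psi^*\tilde w$. For $\psi\in\mathcal D(A^*)$, we have

$$
\langle z,\psi\rangle=\int_0^\infty e^{-s}\langle T(s)z,(I-A^*)\psi\rangle\,ds .
$$

With (7), this gives $|\xi|\le C\|\tilde w\|_P\le C\gamma^{-1/2}$. By (6),

$$
\Phi\tilde\alpha=\Phi(\Psi^*\Phi)^{-1}\big(\dot\xi-(A^*\Psi)^*\tilde w\big).
$$

The factor $\Phi(\Psi^*\Phi)^{-1}$ is bounded and Lipschitz. Integrate the first term by parts, and use the $\mathcal L_2$ bound from (7) for the second. It follows that the integral of $\Phi\tilde\alpha$ over any interval of length at most $\delta$ has norm at most $C\gamma^{-1/2}$.

Fix $t$ and let $v(s)=\int_s^t\Phi\tilde\alpha$. Since $\Phi\tilde\alpha$ is also bounded,

$$
\|v(s)\|\le C\min\big\{t-s,\ \gamma^{-1/2}(1+t-s)\big\}.
$$

Integration by parts in the variation of constants formula gives

$$
\tilde w(t)=T(t)v(0)-\int_0^tAT(t-s)v(s)\,ds,
$$

and the result follows from (1). $\blacksquare$

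**Remark 3.** Let Assumptions 1–3 hold and let $A$ have compact resolvent. By Lemma 2, $w(t)$ stays in a compact set independent of $\gamma$. Proposition 1 then applies whenever $\|f(w(t))\|$ has a positive lower bound, uniformly in $t$ and $\gamma$.

### 5.2 Case 2: the regressor may vanish

**Theorem 2.** Let $T$ be analytic, let $P$ be the Lyapunov operator of a weight, and let Assumptions 1–3 hold. Then

$$
\|\tilde w\|_{\mathbb W}+\sup_{t\ge0}|\tilde y(t)|\le C\gamma^{-3/8}\log\gamma .
$$

If $PA$ is bounded, in particular in the setting of Remark 2, the factor $\log\gamma$ can be omitted. The constant depends on the fixed data, including $w_0$.

*Proof:* Let $\Lambda_\gamma=1$ if $PA$ is bounded, and $\Lambda_\gamma=\log\gamma$ otherwise. Let $\ell$ be the Lipschitz constant of $\Phi$ from Lemma 2. Put $x=(\tilde w,\gamma^{-1/2}\tilde\alpha)$, and let $J(t)$ be the operator $J$ with $F=\sqrt\gamma\,\Phi(t)$. By Lemma 1,

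$$
\dot x=(G_0+J(t))x,\qquad \|x(t)\|_E\le C\gamma^{-1/2}.
$$

Fix $t_0\ge0$, and let $S$ be generated by $G_0+J(t_0)$. Then

$$
x(t)=S(t-t_0)x(t_0)+\int_{t_0}^tS(t-s)\big(J(s)-J(t_0)\big)x(s)\,ds .
$$

The gain cancels in the forcing term:

$$
\|(J(s)-J(t_0))x(s)\|_E\le C\ell\,(s-t_0).
$$

Since $\|F\|\le C\sqrt\gamma$, Theorem 1 gives, for $0\le t-t_0\le h\le1$,

$$
\|\tilde w(t)-\Pi S(t-t_0)x(t_0)\|\le C\Lambda_\gamma\,\ell h^{3/2}. \tag{12}
$$

Take $h=\gamma^{-1/4}$. If $t\ge h$, choose $t_0=t-h$ and apply Theorem 1 once more:

$$
\|\tilde w(t)\|\le C\Lambda_\gamma\big((\gamma h)^{-1/2}+\ell h^{3/2}\big)\le C\Lambda_\gamma\gamma^{-3/8}.
$$

If $t<h$, choose $t_0=0$. Then $\Pi S(t)x(0)$ is the state error of (6) with the constant regressor $\Phi(0)$. It vanishes if $f(w_0)=0$. Otherwise $\Phi(0)$ is injective, and Proposition 1 bounds it by $C\gamma^{-1/2}\log\gamma\le C\gamma^{-3/8}$. Together with (12), this proves the bound on $\tilde w$. The bound on $\tilde y$ follows because $\mathcal C$ is bounded. $\blacksquare$

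## 6 Limits on Performance

### 6.1 A matching lower bound

The idea of the construction is as follows. A slow mode in the regressor, with amplitude $g(t)$, makes $\tilde\alpha$ oscillate at a frequency of order $\sqrt\gamma\,|g(t)|$. This oscillation shields the fast modes. At a simple zero of $g$, it stalls for a time of order $\gamma^{-1/4}$. If an energy of order $\gamma^{-1}$ is dissipated during that time, the error must reach $\gamma^{-3/8}$. We place one such zero at every scale, and order them so that the energy survives until the relevant one is reached.

Take $n=1$ and $L=\pi$. Let $s_m(x)=\sqrt{2/\pi}\,\sin mx$, and for $k\ge0$ put $\varphi_k=s_{2^k}$ and $\lambda_k=4^k$. Let $\mathbb Z_1$ be the closed span of $s_3$, $s_5$ and the $\varphi_k$. Let $\mathcal A$ be the direct sum of the Dirichlet operator $\partial_x^2$ on $\mathbb Z_1$ and any generator $\mathcal A_2$ of an exponentially stable analytic semigroup on $\mathbb Z_1^\perp$. Set

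$$
\mathcal K=0,\qquad \mathcal Bu=us_5,\qquad \mathcal Cw=\Big\langle w,\ s_5+\sum_{k\ge1}\frac{\varphi_k}k\Big\rangle,\qquad w_0=s_3. \tag{13}
$$

The DC gain $\mathcal C(-A)^{-1}\mathcal B=1/25$ is nonzero, as the design in [13] requires.

The choice $\mathcal A_2=\partial_x^2$ gives the heat equation. By [9, Proposition 8], every infinite dimensional Hilbert space carries an exponentially stable analytic semigroup without a coercive quadratic Lyapunov function. Taking its generator for $\mathcal A_2$ gives a plant which permits no coercive Lyapunov operator at all.

**Theorem 3.** Consider the plant (3), (13).

(i) Let $\eta(\gamma)>0$ tend to $0$ as $\gamma\to\infty$. There is a bounded $C^1$ function $f$ with bounded derivative which has the following property. For every weight $Q$, every filter, every bounded continuous $r$, and every $\hat\alpha(0)\ne\alpha$ satisfying Assumption 3,

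$$
\|\tilde w\|_{\mathbb W}\ge\eta(\gamma)\,\gamma^{-3/8},\qquad \sup_{t\ge0}|\tilde y(t)|\ge\frac{\eta(\gamma)}{\log\gamma}\,\gamma^{-3/8}
$$

for all sufficiently large $\gamma$.

(ii) There is such an $f$ of class $C^\infty$ if both lower bounds are replaced by $\gamma^{-3/8}\exp(-C\sqrt{\log\gamma})$.

Assumptions 1 and 2 hold in both cases.

*Proof:* **Step 1: the nonlinearity.** Fix a positive sequence $\epsilon_k\to0$ with $\epsilon_k/2\le\epsilon_{k+1}\le\epsilon_k\le1$. Let $t_k$ and $d_k$ be the midpoint and the half-length of $I_k=[\frac1{k+1},\frac1k]$, for $k\ge1$. Note that $1/d_k=2k(k+1)\le\lambda_k$.

Choose a smooth function $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. With $\rho_k=\epsilon_k^2\lambda_k^{-1/2}$, define

$$
g(t)=\sum_{k\ge1}\epsilon_k(t-t_k)\,\chi\Big(\frac{t-t_k}{d_k}\Big),\qquad b_k(t)=\rho_k\,\chi\Big(\frac{2(t-t_k)}{d_k}\Big),
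$$

$$
\phi(t)=g(t)\varphi_0+\sum_{k\ge1}b_k(t)\varphi_k .
$$

On the support of $b_k$, we have $g(t)=\epsilon_k(t-t_k)$. On $I_k$, we have $\|\phi\|+\|\dot\phi\|\le C(\epsilon_k+\rho_k/d_k)$, which tends to $0$. Thus $\phi$ is $C^1$ on $\mathbb R$ and is supported in $[0,1]$.

Define $f(w)=\phi\big(-\frac19\log\langle w,s_3\rangle\big)$ if $\langle w,s_3\rangle>0$, and $f(w)=0$ otherwise. This function is bounded and $C^1$, with bounded derivative, so Assumptions 1 and 2 hold. Neither $\mathcal B$ nor $f$ acts on the mode $s_3$. Therefore $\langle w(t),s_3\rangle=e^{-9t}$ and $f(w(t))=\phi(t)$, whatever the control signal is.

By linearity of (6), we may take $\tilde\alpha(0)=1$. Write $a=\tilde\alpha$, $\mu=\sqrt\gamma$ and $\tilde w=\sum_{j\ge0}z_j\varphi_j$. Then

$$
\dot z_0=-z_0+ga,\qquad \dot z_j=-\lambda_jz_j+b_ja\quad(j\ge1). \tag{14}
$$

For any weight, $\|\tilde w\|_P^2$ is comparable to $\sum_jz_j^2/\lambda_j$. Hence (7) and (14) give

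$$
|a|\le1,\qquad \mu\|\tilde w\|_P\le1,\qquad |z_0|\le C/\mu,\qquad |z_j|\le\rho_j/\lambda_j\quad(j\ge1). \tag{15}
$$

From now on, $k=k(\gamma)$ is the smallest index with $\lambda_k^2\ge\mu\epsilon_k$. Then $k\to\infty$ as $\gamma\to\infty$, and for large $\gamma$,

$$
\mu\epsilon_k\le\lambda_k^2\le32\mu\epsilon_k. \tag{16}
$$

**Step 2: little energy is lost before time $1/k$.** Fix $j\ge k$. Put $s=t-t_j$ and $\tau=\lambda_j/(\mu\epsilon_j)$, so that $1/\tau\le\lambda_j$. Let

$$
q=\frac{b_js}{\epsilon_j(s^2+\tau^2)},\qquad v=\frac{b_j\tau^2}{s^2+\tau^2}.
$$

On the support of $b_j$, we have $\epsilon_jsa=\dot z_0+z_0$. Hence $b_ja=q(\dot z_0+z_0)+va$ for all $t$, and

$$
\Big(\frac d{dt}+\lambda_j\Big)(z_j-qz_0)=\big((1-\lambda_j)q-\dot q\big)z_0+va .
$$

Let $\|\cdot\|_2$ denote the $\mathcal L_2$ norm in time. Since $1/\tau$ and $1/d_j$ are at most $\lambda_j$, direct integration gives

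$$
\|q\|_2+\frac{\|\dot q\|_2}{\lambda_j}\le\frac{C\rho_j}{\epsilon_j\sqrt\tau},\qquad \|v\|_2\le C\rho_j\sqrt\tau .
$$

The function $z_j-qz_0$ starts at zero, and convolution with $e^{-\lambda_jt}$ has $\mathcal L_2$ gain $1/\lambda_j$. Using (15) and $\mu\epsilon_j=\lambda_j/\tau$, we find

$$
\|z_j\|_2\le\frac{C\rho_j\sqrt\tau}{\lambda_j},\qquad\text{and so}\qquad \gamma\|z_j\|_2^2\le\frac{C\mu\epsilon_j^3}{\lambda_j^2}.
$$

By (16), the sum of these terms over $j\ge k$ is at most $C\epsilon_k^2$. The modes $1\le j<k$ vanish on $[0,1/k]$, and $\gamma z_0^2\le C$. Therefore

$$
\gamma\int_0^{1/k}\langle Q\tilde w,\tilde w\rangle\,dt\le C\big(\epsilon_k^2+1/k\big)\to0 .
$$

Let $z_+=\tilde w-z_0\varphi_0$. On $[0,1/k]$, (15) and (16) also give

$$
\gamma\|z_+\|_P^2\le C\sum_{j\ge k}\frac{\mu^2\epsilon_j^4}{\lambda_j^4}\le C\epsilon_k^2. \tag{17}
$$

Put $\kappa=\|\varphi_0\|_P$ and $\zeta=a+i\mu\kappa z_0$. The last two estimates and (7) show that $|\zeta(t_k)|\to1$ as $\gamma\to\infty$.

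**Step 3: the burst.** Let $W=[t_k,t_k+1/\lambda_k]$. For large $k$, we have $W\subset I_k$, and on $W$ we have $g=\epsilon_k(t-t_k)$ and $\phi=g\varphi_0+\rho_k\varphi_k$. There, (6) gives

$$
\dot\zeta=i\mu\kappa g\,\zeta-i\mu\kappa z_0-\gamma g\langle z_+,\varphi_0\rangle_P-\gamma\rho_k\langle\tilde w,\varphi_k\rangle_P .
$$

The second term on the right is $O(1)$. By (15)–(17) and $\|\varphi_k\|_P\le C\lambda_k^{-1/2}$, each of the last two has modulus at most $C\mu\epsilon_k^2/\lambda_k\le C\epsilon_k\lambda_k$. The moduli of these three terms therefore have integrals $o(1)$ over $W$. Writing $\vartheta=\arg\zeta(t_k)$, we obtain, uniformly for $0\le\theta\le1$,

$$
a(t_k+\theta/\lambda_k)=\cos(\vartheta+\xi\theta^2)+o(1),\qquad \xi=\frac{\kappa\mu\epsilon_k}{2\lambda_k^2}\in\Big[\frac\kappa{64},\frac\kappa2\Big].
$$

The quantity $\max_{0\le\theta\le1}\big|\int_0^\theta\cos(\vartheta+\xi s^2)\,ds\big|$ is continuous and positive on the compact set of such pairs $(\vartheta,\xi)$. It thus has a lower bound $m_0>0$. Integrating (14) gives, for $t\in W$,

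$$
\rho_k\int_{t_k}^ta\,ds=z_k(t)-z_k(t_k)+\lambda_k\int_{t_k}^tz_k\,ds .
$$

The right-hand side has modulus at most $3\max_W|z_k|$. For large $\gamma$, we conclude with the help of (16) that

$$
\max_W|z_k|\ge\frac{m_0}{6}\,\frac{\rho_k}{\lambda_k}\ge c\,\epsilon_k^{5/4}\gamma^{-3/8}. \tag{18}
$$

**Step 4: the output.** On $W$, we have $\tilde y=\sum_{j\ge k}z_j/j$. The modes $j>k$ are unforced after time $1/(k+1)$. By (15), their total contribution on $W$ is at most $Ce^{-\lambda_kd_k}\rho_k/\lambda_k$, which is $o(\rho_k/(k\lambda_k))$. Also, $k\le C\log\gamma$ by (16). Hence (18) yields

$$
\|\tilde w\|_{\mathbb W}\ge c\,\epsilon_k^{5/4}\gamma^{-3/8},\qquad \sup_t|\tilde y(t)|\ge\frac{c\,\epsilon_k^{5/4}}{\log\gamma}\,\gamma^{-3/8}. \tag{19}
$$

**Step 5: the choice of $\epsilon_k$.** For (i), let $\eta_k=\sup\{\eta(\gamma):\sqrt\gamma\ge16^k/32\}$. Set $\epsilon_1=1$ and

$$
\epsilon_k=\max\big\{\epsilon_{k-1}/2,\ \min\{1,\sqrt{\eta_k}\}\big\}.
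$$

This sequence meets the conditions of Step 1. By (16), $\eta(\gamma)\le\eta_k\le\epsilon_k^2$ for large $\gamma$. Since $\epsilon_k^2=o(\epsilon_k^{5/4})$, (19) proves (i).

For (ii), take $\epsilon_k=e^{-\sqrt k}$. The derivative of order $m$ of $\phi$ is then $O(\epsilon_kd_k^{-m})$ on $I_k$, which tends to $0$ for each $m$. Thus $\phi$ and $f$ are $C^\infty$, and (ii) follows from (19) and $k\le C\log\gamma$. $\blacksquare$

### 6.2 The role of analyticity

**Proposition 2.** There is a plant with a non-analytic, exponentially stable semigroup, $n=1$ and a constant $f$, which has the following property. For $Q=I$ and every $\hat\alpha(0)\ne\alpha$ satisfying Assumption 3,

$$
\|\tilde w\|_{\mathbb W}\ge c\,\gamma^{-1/3}/\log\log\gamma
$$

along a sequence of gains tending to infinity.

*Proof:* Identify $\mathbb Z$ with the space of square summable complex sequences, regarded as a real Hilbert space. In this proof, let $\lambda_j=2^{2^j}$ and $\omega_j=\lambda_j^{3/2}$ for $j\ge1$. Take $\mathcal K=0$, $(Az)_j=(i\omega_j-\lambda_j)z_j$ and $f\equiv\phi=(1/j)_{j\ge1}$. The operators $\mathcal B$ and $\mathcal C$ play no role. We have $\|z\|_P^2=\sum_j|z_j|^2/(2\lambda_j)$, and we normalize $\tilde\alpha(0)=1$.

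For $k\ge2$, let $\phi^k$ be $\phi$ with the entries $j\ge k$ set to zero. Choose $\gamma=\omega_k^2/\|\phi^k\|_P^2$, which is comparable to $\lambda_k^3$. The pair

$$
z^0=\omega_k^{-1}\sin(\omega_kt)\,\phi^k,\qquad a^0=\cos\omega_kt
$$

has the right initial values and satisfies the second equation of (6). In the first equation it leaves the residual $Az^0+(\phi-\phi^k)a^0$, and

$$
\sqrt\gamma\,\|Az^0+(\phi-\phi^k)a^0\|_P\le C(\omega_{k-1}+\lambda_k/k)=o(\lambda_k).
$$

By (2), the error dynamics do not increase the energy norm. Hence $\tilde\alpha=\cos\omega_kt+o(1)$ uniformly on $[0,1/\lambda_k]$. At $t=1/\lambda_k$, the $k$-th entry of $\tilde w$ therefore has modulus

$$
\frac1k\Big|\int_0^te^{(i\omega_k-\lambda_k)(t-s)}\tilde\alpha(s)\,ds\Big|=\frac{1-e^{-1}+o(1)}{2k\lambda_k}.
$$

The result follows since $k$ is comparable to $\log\log\gamma$. $\blacksquare$

Thus the energy identity and the time regularity of the regressor cannot by themselves give an exponent above $1/3$.

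### 6.3 Reference signal tracking

With $\hat y=\mathcal C(\hat w_p+\hat w_h)$, the tracking error is $y-r=(\hat y-r)-\tilde y$. Under the hypotheses of Theorem 2, it stays within $C\gamma^{-3/8}\log\gamma$ of the tracking error predicted by the observer, at all times and without a KYP condition. Theorem 3 shows that the exponent in this comparison is optimal. In particular, the output rate $\gamma^{-1/2}$ obtained in [13, Theorem 2] fails if the KYP condition is dropped.

## 7 Conclusion

We determined the transient exponent of the dyadic adaptive observer for a fixed parabolic plant and initial state, when the Lyapunov equation is solved with a bounded weight. Under Assumptions 1–3, the exponent is $3/8$. The upper bound comes from a smoothing estimate which is uniform in the gain up to a logarithm, and the lower bound from a regressor which passes repeatedly near zero.

The upper bound does not cover an active projection, and the lower bound does not cover unbounded weights. We also leave open whether the logarithm in Theorem 2 is needed when $PA$ is unbounded.
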